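# Global optimality at a distance from the ties: a local theorem for reweighted belief propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree reweighted belief propagation (TRBP) can prove that a disparity map minimizes a pairwise energy. Meltzer, Yanover and Weiss showed that it does so whenever one assignment maximizes all the fixed-point beliefs. A single frustrated cycle, anywhere in the image, voids this guarantee for every pixel.

We prove a local version of their theorem, for any graph and any number of labels: a pixel has its globally optimal label if its margin outweighs a discounted sum of the frustration. On the grid with uniform edge weight ρ < 1/2, the amount of frustration does not matter at all. If belief gaps are at least δ and couplings at most J within distance (1+o(1)) K ln K of a pixel, where K = ⌈J/((1−2ρ)δ)⌉, then every global optimum agrees with the belief at that pixel. This radius is asymptotically sharp for general pairwise costs, and no such radius exists at ρ = 1/2. We also derive an exact algorithm for ρ < 1/2, and a polynomial time test that strictly extends maximum persistency for subset-to-one substitutions with the same target.

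## 1 Introduction

Stereo correspondence is commonly computed by minimizing an energy that balances matching costs against smoothness. The minimization is NP hard [3], so an error in the output may be the fault of either the energy or the optimizer. Meltzer, Yanover and Weiss [9] separated the two on standard benchmarks. They proved that an assignment maximizing all singleton and pairwise TRBP beliefs is a global optimum, even when the beliefs have ties.

Such an assignment need not exist. In their "venus" experiment four tied pixels formed a frustrated cycle, and TRBP had to be rerun with conditioning. Intuitively, four pixels should have little influence on the far side of the image. Yet with more than two labels, an untied pixel can be wrong.

Later work follows two routes. The first is to search. Weiss et al. [15] solve a problem on the tied pixels exactly and then check a boundary condition. CombiLP [10, 5] enlarges the searched region until such a check succeeds, with no advance bound on its size. Haller et al. [5] remark that the observed agreement between integral LP coordinates and the optimum has little theoretical support.

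The second route is partial optimality. For binary energies, Kolmogorov and Wainwright [7] showed that the untied pixels belong to an optimum. For many labels, the maximum persistency method of Shekhovtsov et al. [11, 12] subsumes most earlier polynomial time tests. It seeks a substitution of labels that never increases the relaxed energy. For Potts models, Lang et al. [8] give a condition based on stable blocks, which they check by integer programming.

In this paper we bound how far frustration can reach, directly from the beliefs. We take a fixed point as given and prove the following.

- On any graph, the hypothesis of [9] can be weakened to one inequality per pixel, in which distant frustration is discounted. The theorem of [9] is the case of zero frustration.
- Optimizing the discounts by linear programming excludes every label that the method of [12] excludes with the same target assignment. On a family of N×N grids that method excludes nothing in the interior, while we certify all but O(N log N) pixels.
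- On the grid with uniform ρ < 1/2, frustration penetrates a region of gaps at least δ and couplings at most J to depth (1+o(1)) K ln K in the worst case. At ρ = 1/2, the value used in [9], the depth is unbounded, and we give a weaker guarantee.
- On such a grid with ρ < 1/2 and all couplings at most J, the global optimum takes $n(Ktd)^{O(\sqrt{Kt})}$ operations. Here n counts pixels, d counts labels, and t bounds the pixels of gap below δ in any one cluster. The square root of K is necessary under the exponential time hypothesis.

### 1.1 Reweighted Belief Propagation and Ties

Consider a simple graph on n pixels, each with between 2 and d labels, and a real valued energy

$$E(y)=\sum_i E_i(y_i)+\sum_{ij}E_{ij}(y_i,y_j). \tag{1}$$

TRBP [14] uses edge weights $\rho_{ij}>0$. We write $\beta_i,\beta_{ij}$ for the negative logarithms of its beliefs, shifted to have minimum zero. We recall two known results.

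**Fixed-Point Lemma** [14, 9]**:** At a fixed point there is a constant L such that

$$E(y)=L+\sum_i\beta_i(y_i)+\sum_{ij}\rho_{ij}\big[\beta_{ij}(y_i,y_j)-\beta_i(y_i)-\beta_j(y_j)\big], \tag{2}$$

$$\min_b\beta_{ij}(a,b)=\beta_i(a),\qquad \min_a\beta_{ij}(a,b)=\beta_j(b). \tag{3}$$

Conversely, tables satisfying (3) are fixed-point beliefs, with constant messages, for $E_i=\beta_i$ and $E_{ij}=\rho_{ij}(\beta_{ij}-\beta_i-\beta_j)$.

**TRBP with ties Theorem** [9]**:** Let the weights be the edge probabilities of a random forest. If $\beta_i(x_i^*)=0$ for all pixels and $\beta_{ij}(x_i^*,x_j^*)=0$ for all edges, then $x^*$ is a global minimum.

We assume only that the weights can be divided into nonnegative *shares* with

$$\sigma_{ij}+\sigma_{ji}=\rho_{ij},\qquad s_i:=1-\sum_{j\sim i}\sigma_{ij}\ge0 .$$

For a random forest, root each tree and let $\sigma_{ij}$ be the probability that j is the parent of i. On the grid (always rectangular and four-connected) with uniform $\rho\le1/2$, the *equal shares* $\sigma_{ij}=\rho/2$ give $s_i\ge1-2\rho$.

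As in the convex decomposition of [15], put

$$\theta_i=s_i\beta_i,\qquad \theta_{ij}=\sigma_{ij}(\beta_{ij}-\beta_j)+\sigma_{ji}(\beta_{ij}-\beta_i).$$

Then (2) and (3) give

$$E=L+\sum_i\theta_i+\sum_{ij}\theta_{ij},\qquad \theta_i\ge0,\quad\theta_{ij}\ge0. \tag{4}$$

## 2 Theory

Let $x^*$ maximize every singleton belief, with ties broken arbitrarily. We use four local quantities:

- the *gap* $\gamma_i=\min_{a\ne x_i^*}\beta_i(a)$, which is zero exactly at tied pixels;
- the *margin* $m_i=s_i\gamma_i$;
- the *frustration* $f_{ij}=\rho_{ij}\beta_{ij}(x_i^*,x_j^*)=\theta_{ij}(x_i^*,x_j^*)$;
- the *coupling* $J_{ij}=\max\,[E_{ij}(a,b')+E_{ij}(a',b)-E_{ij}(a,b)-E_{ij}(a',b')]$, the maximum being over all labels $a,a',b,b'$.

For a Potts term, $J_{ij}$ is twice the penalty. Write $z^+=\max(z,0)$. Given *discounts* $w_i\in[0,1]$, define

$$\Phi(w)=\sum_{ij}f_{ij}\max(w_i,w_j)+\sum_j\Big[\sum_{i\sim j}J_{ij}(w_i-w_j)^+-m_jw_j\Big]^+. \tag{5}$$

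**Local TRBP with ties Theorem:** At any TRBP fixed point, call a pixel p *certified* if there are discounts with $w_p=1$ and $\Phi(w)\le m_p$. There is a global minimum that agrees with $x^*$ at all certified pixels. If the inequality is strict for p, every global minimum agrees with $x^*$ at p.

When there is no frustration, $w\equiv1$ certifies every pixel, and we recover the theorem of [9]. In general $w\equiv1$ compares the margin with the total frustration $E(x^*)-L$, which is ordinary reduced cost fixing. The gain comes from letting w decay. The second sum in (5) charges only for decay that the margins cannot pay for.

To illustrate, take the grid with ρ = 1/4, equal shares and couplings at most 1. Suppose the gaps are at least 1 in the square of radius r around p. Put $w=(2/3)^{\min(k,r)}$ on the k-th square ring around p. The second sum vanishes, so p is certified as long as the total frustration is at most $\frac12(3/2)^r$.

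The proof resets a competing assignment to $x^*$ on the level sets of w. Resetting labels is the idea behind improving substitutions [11]. Decaying weights and growing regions are classical devices for elliptic equations [1, 13], and a related replacement argument has been used for quantum ground states [4].

Let $D_i(a)$ be the change in energy when pixel i alone is moved from $x^*$ to label a. Let

$$Q_{ij}(a,b)=E_{ij}(a,x_j^*)+E_{ij}(x_i^*,b)-E_{ij}(a,b)-E_{ij}(x_i^*,x_j^*).$$

Then $Q_{ij}\le J_{ij}$, and $Q_{ij}$ vanishes if $a=x_i^*$ or $b=x_j^*$. Expanding (1) gives

$$E(y)-E(x^*)=\sum_iD_i(y_i)-\sum_{ij}Q_{ij}(y_i,y_j). \tag{6}$$

For later use we let discounts $w_i(a)\in[0,1]$ depend on the label, and define

$$G_w(y)=\sum_iw_i(y_i)D_i(y_i)-\sum_{ij}\max\big\{w_i(y_i)Q_{ij}(y_i,y_j),\;w_j(y_j)Q_{ij}(y_i,y_j)\big\}.$$

**Discounting Lemma:** Let y be any assignment and $U=\{i:y_i\ne x_i^*\}$. Obtain $y^\lambda$ by resetting to $x^*$ every pixel with $w_i(y_i)>\lambda$. Then

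$$\int_0^1\big[E(y)-E(y^\lambda)\big]\,d\lambda\ \ge\ G_w(y). \tag{7}$$

If the discounts do not depend on the labels, then also

$$G_w(y)\ \ge\ \sum_{j\in U}\Big[m_jw_j-\sum_{i\sim j}J_{ij}(w_i-w_j)^+\Big]-\sum_{ij}f_{ij}\max(w_i,w_j). \tag{8}$$

**Proof:** Resetting pixel i removes $D_i$ and all incident terms $Q_{ij}$ from (6). The integral therefore equals $\sum w_iD_i-\sum\max(w_i,w_j)Q_{ij}$, evaluated at y. This is at least $G_w(y)$.

For (8), use (4) to write

$$D_i(a)=\theta_i(a)+\sum_{j\sim i}\big[\theta_{ij}(a,x_j^*)-f_{ij}\big].$$

The terms $w_i\theta_i(y_i)$ of $G_w$ sum to at least $\sum_{j\in U}m_jw_j$. We group the remaining terms by edges.

Fix an edge with $w_i\ge w_j$. Abbreviate $\alpha=\theta_{ij}(y_i,x_j^*)$, $\alpha'=\theta_{ij}(x_i^*,y_j)$, $f=f_{ij}$ and $Q=Q_{ij}(y_i,y_j)$. By (4), $\theta_{ij}$ and $E_{ij}$ have the same second differences, so $Q=\alpha+\alpha'-\theta_{ij}(y_i,y_j)-f$. The edge contributes

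$$\begin{aligned}
&w_i(\alpha-f)+w_j(\alpha'-f)-w_jQ-(w_i-w_j)Q^+\\
&\qquad=w_j\big(\theta_{ij}(y_i,y_j)-f\big)+(w_i-w_j)(\alpha-f-Q^+)\\
&\qquad\ge-w_if-(w_i-w_j)Q^+ .
\end{aligned}$$

Finally, $Q^+\le J_{ij}$, and $Q^+=0$ unless $j\in U$. Summing gives (8). ∎

**Proof of the theorem:** Let w certify p, and let y be a global minimum with $y_p\ne x_p^*$. Since $w_p=1$, the bracket for p in (8) equals $m_p$. The remaining terms sum to at least $-\Phi(w)$. Hence

$$0\ \ge\ \int_0^1\big[E(y)-E(y^\lambda)\big]\,d\lambda\ \ge\ m_p-\Phi(w).$$

This is impossible if $\Phi(w)<m_p$.

Now take a global minimum y with $|U|$ smallest, and suppose U contains a certified pixel p. For every $\lambda<1$, the assignment $y^\lambda$ is closer to $x^*$ than y is, so it is not optimal. The integral is then strictly negative, contradicting $\Phi(w)\le m_p$. ∎

Good discounts can be found by shortest paths.

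**Observation (1):** Give pixel j the length $\ln(1+m_j/J_j)$, where $J_j$ is any positive number with $J_j\ge\sum_{i\sim j}J_{ij}$. Let $\Delta_j$ be the least total length of a path from p to j, not counting p. Then p is certified if

$$\sum_{ij}f_{ij}\,e^{-\min(\Delta_i,\Delta_j)}\le m_p,$$

and strictly certified if this inequality is strict.

**Proof:** Take $w_j=e^{-\Delta_j}$. Neighbors satisfy $w_i\le(1+m_j/J_j)w_j$, so the second sum in (5) vanishes. ∎

The best discounts can be found by linear programming. Let Λ be the usual relaxation, consisting of distributions $q_i$ and $q_{ij}$ with consistent marginals. Pairwise functions such as E and $G_w$ extend linearly to Λ.

A *subset-to-one substitution* π with target $x^*$ sends each label of each pixel i either to itself or to $x_i^*$. It is *strictly relaxed-improving* if $E(\pi q)<E(q)$ for all $q\in\Lambda$ with $\pi q\ne q$. The method of [12] excludes the labels moved by the largest such substitution.

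**Observation (2):** For $a\ne x_p^*$, let

$$V(p,a)=\max_w\ \min\{G_w(q):q\in\Lambda,\ q_p(a)=1\},$$

where w ranges over label dependent discounts. This is the value of a linear program of polynomial size. If $V(p,a)>0$, no global minimum has label a at p. Moreover, $V(p,a)>0$ in each of these cases:

1. p is strictly certified;
2. some strictly relaxed-improving subset-to-one substitution with target $x^*$ moves the label a at p.

**Proof:** Dualize the inner minimum. Each dual constraint bounds a linear expression by a coefficient of $G_w$. That coefficient is a minimum of at most two linear functions of w, so we obtain a linear program. By (7), every global minimum has $G_w(y)\le0$, which proves the exclusion.

The proof of (8) only moves unary terms onto edges and bounds terms one at a time. It therefore holds on Λ, with the indicator of $j\in U$ replaced by $1-q_j(x_j^*)$. This gives case 1.

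In case 2, let $w_i(b)$ be 1 if π moves b and 0 otherwise. Given q with $q_p(a)=1$, average it with the indicator vector of $x^*$. Then, on each edge, consider each pair $(b,b')$ with $Q_{ij}(b,b')<0$, and let μ be its mass. Subtract μ from $(b,b')$ and $(x_i^*,x_j^*)$, and add μ to $(b,x_j^*)$ and $(x_i^*,b')$. These masses total at most 1/2, and $(x_i^*,x_j^*)$ starts with at least 1/2, so the result $q'$ lies in Λ.

We have $q'_p(a)=1/2$, so $\pi q'\ne q'$. Pairs with $Q_{ij}<0$ carry no mass in $q'$ and contribute nonnegatively to $G_w(q)$. Hence (6) gives

$$0<E(q')-E(\pi q')\le \tfrac12G_w(q).\qquad∎$$

The inclusion in case 2 is strict, as Section 3 shows. The linear program of [11] also has continuous substitution variables, but it must not worsen any assignment. Ours only has to improve those with label a at p.

We now turn to the grid, where we can dispense with any knowledge of the frustration. Let $B_r(p)$ be the set of pixels within distance r of p in the maximum norm. For an integer $K\ge1$, let $R(K)$ be the least integer $R\ge K$ with

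$$(1+1/K)^{R-K}\ge8R+4 .$$

Then $R(K)\ge K\ln K$. For large K the value $K+\lceil(K+1)\ln(K\ln^2K)\rceil$ satisfies the inequality, so $R(K)=(1+o(1))K\ln K$.

**Screening Theorem:** Consider a TRBP fixed point on the grid with uniform weight $\rho<1/2$. Let $\delta>0$, let $K\ge J/((1-2\rho)\delta)$ be a positive integer, and put $R=R(K)$. Suppose all pixels of $B_R(p)$ have gap at least δ, and all edges meeting $B_R(p)$ have coupling at most J. Then every global minimum agrees with $x^*$ at p.

The radius does not depend on the image size, the number of labels, or the ties and couplings elsewhere.

**Proof:** We first record two facts, valid on any graph.

*A frustrated edge joins two tied pixels, and $f_{ij}\le J_{ij}$.* By (3) there are labels a, b with $\beta_{ij}(x_i^*,b)=\beta_{ij}(a,x_j^*)=0$, and then $\beta_i(a)=\beta_j(b)=0$. If either pixel is untied, one of these pairs is $(x_i^*,x_j^*)$, so $f_{ij}=0$. In all cases, (2) shows that $f_{ij}+\rho_{ij}\beta_{ij}(a,b)$ is a second difference of $E_{ij}$, and so is at most $J_{ij}$.

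*If y is a global minimum and $A\subseteq U$, then*

$$\sum_{j\in A}m_j\ \le\sum_{ij\text{ meets }A}f_{ij}\ +\sum_{i\in A,\ j\in U\setminus A,\ i\sim j}J_{ij}. \tag{9}$$

This is the Discounting Lemma with w the indicator of A.

Now use equal shares, suppose $p\in U$, and let $u_r=|U\cap B_r(p)|$. For $r\le R$, apply (9) to $A=U\cap B_r(p)$. No edge meeting A is frustrated, so $u_r$ is at most K times the number of edges from A to $U\setminus A$. A pixel outside a square has at most one neighbor inside it. Therefore

$$u_r\le K(u_{r+1}-u_r).$$

Since $u_0=1$, these integers increase strictly, and $u_K>K$. Each further step multiplies them by at least $1+1/K$. Thus

$$u_R>K(1+1/K)^{R-K}\ge K(8R+4).$$

But at most $8R+4$ edges leave $B_R(p)$, so $u_R\le K(8R+4)$, a contradiction. ∎

Call a pixel *soft* if its gap is less than δ. The theorem confines the search to the surroundings of the soft pixels.

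**Observation (3):** Consider the grid with uniform $\rho<1/2$, all couplings at most J, and K, R as above. Call the connected components of $\bigcup_{i\text{ soft}}B_R(i)$ *clusters*. If each cluster has at most $t$ soft pixels, where $t\ge1$, a global minimum can be computed from the beliefs in $n(Ktd)^{O(\sqrt{Kt})}$ operations.

**Proof:** By the Screening Theorem we may fix all pixels outside the clusters to $x^*$. The clusters can then be optimized separately. A cluster C has at most $t(2R+1)^2$ pixels.

Let y be a global minimum and apply (9) to $A=U\cap C$. No edge joins A to $U\setminus A$. At most 2t frustrated edges meet A, each with frustration at most J. So A has at most 2Kt pixels that are not soft, and $|A|\le(2K+1)t$.

We finish with a shifting argument in the style of Baker [2]. Let $g=\lceil\sqrt{(2K+1)t}\,\rceil$. Some residue class of columns modulo g contains at most g pixels of A. Try every class, and every way of changing at most g pixels of C in its columns. There are at most $g(d|C|+1)^g$ trials. In each, the rest of C splits into strips of width less than g, which dynamic programming solves in $O(|C|d^{g+1})$ operations. One trial is consistent with y, so the best result is optimal on C. ∎

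For fixed K, t and d the time is linear, even if the number of frustrated cycles is proportional to n.

At ρ = 1/2, equal shares leave no margin in the interior. Other shares still give a guarantee, though it depends on the soft pixels at every distance.

**Observation (4):** Consider the grid with $\rho=1/2$ and all couplings at most J. Suppose that every $H\times W$ rectangle containing p has fewer than $(H+W)/(2+8J/\delta)$ soft pixels. Then every global minimum agrees with $x^*$ at p.

**Proof:** Otherwise let A be the connected component of U containing p. Let its bounding rectangle be $H\times W$, with τ soft pixels. Every row and column of the rectangle meets A, and at least $H+W-2\tau$ of them contain no soft pixel of the rectangle.

Root each corresponding image row or column at a pixel of A, and root the others arbitrarily. Put $\sigma_{ij}=1/2$ when j is the parent of i in its row or column, and $\sigma_{ij}=0$ otherwise. Then $s_i$ is half the number of lines rooted at i. At most 4τ frustrated edges meet A, so (9) gives $\delta(H+W-2\tau)/2\le4\tau J$. This contradicts the hypothesis. ∎

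## 3 Examples

We test the sharpness of these results on exact fixed points. The examples live on the grid with uniform $\rho\le1/2$ and δ = 1. They use general pairwise costs, and label sets may vary between pixels.

Declare each label *cheap* ($\beta_i=0$) or *dear* ($\beta_i=1$). Choose penalties $P_{ij}\ge0$ and set

$$\beta_{ij}=\max(\beta_i,\beta_j)+P_{ij}/\rho .$$

Equation (3) holds provided every label has a penalty-free partner at each neighbor, and cheap labels have cheap such partners. This is true in all the constructions below. By the Fixed-Point Lemma we obtain a fixed point for

$$E(y)=h(Y)+\sum_{ij}P_{ij}(y_i,y_j),\qquad h(Y)=|Y|-\rho\,e(Y).$$

Here Y is the set of pixels with dear labels and $e(Y)$ counts the edges inside Y. Note that $0\le h\le n$.

Unless stated otherwise, a pixel has a cheap label 0, a dear label 1 and no penalties. We say that i *pulls* j with strength c if there is a penalty c when $y_i$ is dear and $y_j$ is cheap.

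All frustration comes from one 2×2 block, the *switch*. Its pixels have two cheap labels ±, and one of them, v, also has a dear label. Three of its edges charge F for unequal signs, and the fourth charges F for equal signs. An assignment can avoid these charges only by making v dear.

To *force* a path of pixels, let v pull the first and let each pull the next, all with strength F. Take F larger than the energy of some assignment that pays no penalty F. Then the whole path is dear in every global minimum.

**The radius is sharp.** *For fixed $0<\rho<1/2$ and all large K, the Screening Theorem fails for some radius of at least $K\ln K-O(K)$.*

Put $m=1-2\rho$ and $c=Km-\rho$. For each integer $H\ge1$ with $mH+\rho<c$, let $n_H\ge1$ be the largest integer with $n_H(mH+\rho)<c$. There are $K-O(1)$ such values of H.

Build a horn from $n_1$ columns of height 1, then $n_2$ columns of height 2, and so on. Its length is

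$$\ell=\sum_Hn_H\ \ge\ \sum_H\Big(\frac{c}{mH+\rho}-1\Big)=K\ln K-O(K).$$

Its pixels are $(r,z)$ with $0\le r<\ell$ and $1\le z\le H_r$, and its tip is $p=(0,1)$. Add a column ℓ of the final height and force it, placing the switch beyond it. For $r<\ell$, let $(r,z)$ be pulled with strength c by $(r+1,z)$, and also by $(r,z+1)$ if $z<H_r$.

All gaps in $B_{\ell-1}(p)$ equal 1, and edges meeting this square have coupling at most $c+\rho=Km$. We show that every global minimum makes the whole horn dear, although $x_p^*=0$.

Give pixel $(r,z)$, for $r<\ell$, a demand of m, plus ρ if $z=1$. Let $S_r$ be the total demand of columns $0,\dots,r$, and put $\phi_r=S_r/H_r$. The columns of any one height demand less than c in total, so $\phi_r<c$.

We meet the demands by a flow from column ℓ along the pulls. Send $\phi_r$ along each horizontal pull into column r. From $(r,z+1)$ to $(r,z)$, send what the bottom z pixels still need:

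$$zm+\rho+z\phi_{r-1}-z\phi_r=\Big(1-\frac z{H_r}\Big)\rho+\frac z{H_r}(H_r-H_{r-1})\,\phi_{r-1}.$$

Column 0 has no vertical pulls. Since $H_r-H_{r-1}\in\{0,1\}$, every flow value lies in $[0,c)$. Each column balances as a whole, so its top pixel balances too.

Suppose an optimum gives label 0 to exactly a nonempty set A of horn pixels. The demand of A is its net inflow, which is less than c times the number of pulls entering A. All those pulls are being paid for. Making A dear removes these penalties and creates none.

For each pixel of A, the change adds to $e(Y)$ its edge to the right, and its edge downward if $z>1$. Thus h rises by at most the demand of A. The energy strictly decreases, a contradiction.

**There is no radius at ρ = 1/2.** *For every R there is a fixed point with gaps 1 on $B_R(p)$ and couplings 1/2 on the edges meeting it, for which every global minimum disagrees with $x^*$ at p.*

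Force the ring at distance R+1 from p, with the switch outside. Suppose an optimum gives label 0 to exactly a nonempty set A inside the ring. Each pixel of A has four edges and some edge leaves A, so more than $2|A|$ edges meet A. Making A dear strictly lowers h, a contradiction.

**Substitutions can certify nothing in the interior.** *For ρ = 1/4 there are grids with an N×N interior on which no energy non-increasing subset-to-one substitution with target $x^*$ moves an interior label. Observation (1) strictly certifies all but O(N log N) pixels of these grids.*

Give the interior pixels the cheap label 0 and dear labels 1, 2. Add a left border with labels {0,1} and a top border, including the corner, with labels {0,2}. Force this L-shaped path from a switch in two extra columns on the left.

On horizontal edges meeting the interior, charge 2 if the left label is 1 and the right label is 0. On vertical edges meeting the interior, charge 2 if the upper label is 2 and the lower label is 0. Making only the border and v dear costs O(N), so $F=O(N)$ suffices.

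A substitution that never increases the energy maps optima to optima. It therefore keeps the dear border labels. Suppose inductively that it keeps label 1 to the left of an interior pixel i, and label 2 above i. Let y have these two labels, a label $a\in\{1,2\}$ at i, and $x^*$ elsewhere.

Sending a to 0 adds penalties of 4, removes penalties of at most 2, and lowers h by at most 1. The energy would rise, so a is kept. By induction, all interior labels are kept.

On the other hand, interior pixels have margin at least 1/2 and incident couplings at most 9/2. In Observation (1), with $J_j=18$, they have length at least $\ln(37/36)$. The total frustration is O(N) and sits on the switch. Hence every interior pixel farther than a constant times log N from the two borders is strictly certified.

**The square root is necessary.** *Fix $0<\rho<1/2$. Under the exponential time hypothesis, the problem in Observation (3) cannot be solved in time $2^{o(\sqrt K)}n^{O(1)}$, even for t = 4 and d = 5.*

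The hypothesis implies that 3-SAT with N variables and M clauses has no $2^{o(N+M)}$ algorithm [6]. We use the usual encoding of a formula on an N×M block.

A dear label at $(r,z)$ consists of two bits: the value of variable r, and whether clause z is satisfied by one of the first r variables. Horizontal neighbors are compatible if their first bits agree. Vertical neighbors are compatible if the second bit is updated correctly. In the first row keep only labels whose second bit is correct, and in the last row only those whose second bit is true.

Repeatedly delete labels that lack a compatible partner at some neighbor. If a pixel loses all its labels, the formula is unsatisfiable. Otherwise add a cheap label 0 to every pixel. Charge $F=n+1$ on block edges for incompatible dear pairs and for pairs with exactly one 0. Let a switch, with the same F, pull one pixel of the block with strength F.

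An assignment avoiding all penalties exists exactly when the formula is satisfiable. Since $0\le h\le n$, this is equivalent to $\min E<F$. Only the four switch pixels are soft, and both n and K are O(NM). As $\sqrt{NM}\le N+M$, the claim follows.

## 4 Discussion

The TRBP with ties theorem asks for consistency over the entire image. We have shown that each pixel needs only a discounted form of this consistency. On the grid with ρ < 1/2, clear beliefs in a window of explicit size suffice, whatever happens outside it. This gives a checkable reason for pixels far from the ties to be right.

The results also bear on the choice of edge weights. At ρ = 1/2, a region can abandon its beliefs for a cost proportional to its perimeter. For smaller ρ it must pay in proportion to its area, and this is what screens the frustration. The gaps themselves depend on ρ, so our bounds do not identify the best value.

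We have run no experiments, and we do not prove that TRBP converges or that its gaps are large on natural images. The sharp radius is a worst case over pairwise costs, and Observations (1) and (2) may certify pixels much closer to the ties. Measuring how much they certify on the stereo benchmarks is a natural next step.
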